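\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Improved Credit Bounds for the Credit-Based Shaper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latency guarantees for the Credit-Based Shaper (CBS) of Time-Sensitive Networking rest on upper bounds for its credit counters. Mohammadpour, Stai and Le Boudec obtained such a bound for any number of shaped classes, in a model where the idle slopes sum to less than the line rate and all credits are frozen together for control traffic. We give a short, self-contained proof of the same bound in the same model. It consists of one invariant: a weighted sum of the credits never exceeds the maximum length of a lower priority packet.
\end{abstract}

\section{Introduction}
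\label{sec:intro}

In Time-Sensitive Networking (TSN), the Credit-Based Shaper (CBS) shares a link among several Audio-Video Bridging (AVB) classes by keeping a credit counter for each of them. A bound on this counter determines the latency term of the service curve of the class, and hence its delay guarantees. De Azua and Boyer \cite{azua} gave credit bounds for two classes. Daigmorte, Boyer and Zhao \cite{daigmorte} treated any number of classes (the ``H-bounds''). Mohammadpour, Stai and Le Boudec \cite[Theorem~1]{msl} improved on both. Zhao et al.\ \cite[Theorem~3(ii)]{zhao} obtained the bound of \cite{msl} by a shorter argument, the simplest earlier proof known to us. Both proofs go back to a suitably chosen earlier instant, write separate credit balances for the class under study and for the classes above it, and eliminate the unknown durations between them.

In this paper, we prove the bound of \cite{msl} without these steps, for every class and every integration policy of their model (Section~\ref{sec:sm}). For the top class there is a familiar argument: its credit climbs above zero only while it waits for a single lower priority packet. We show in Section~\ref{sec:bound} that the first $i$ classes, suitably weighted, behave like one top class, so that this argument proves the general case. Section~\ref{sec:eval} gives an example.

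Adding up the credits of the first $i$ classes is an idea of \cite{daigmorte}. The observation that a positive credit among these classes excludes both idling and new lower priority packets is used in \cite{zhao}, and linear invariants are a standard tool. Our contribution is the choice of weights and the resulting proof.

\section{System Model \& Existing Proofs}
\label{sec:sm}

We use the model of \cite{msl,daigmorte}. A line of rate $c$ serves, from highest to lowest priority, Control-Data Traffic (CDT), AVB classes $1,\dots,p$, and Best Effort (BE) classes. Each class has a queue and a gate. AVB class $j$ has idle slope $I_j>0$, send slope $S_j=I_j-c$, maximum packet length $L_j>0$ and credit $V_j(t)$, and $\sum_{j=1}^{p}I_j<c$. We write $\bar L_i$ for the maximum packet length among the BE classes and the AVB classes $j>i$. The rules are as follows.

\noindent\textbf{R1:} A class is eligible if it is backlogged, its gate is open and, for an AVB class, its credit is nonnegative. A free line is given to the eligible class of highest priority, if there is one.

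\noindent\textbf{R2:} While class $j$ transmits, $V_j$ has slope $S_j$.

\noindent\textbf{R3:} While class $j$ is backlogged, has an open gate and waits for another AVB or BE transmission, $V_j$ has slope $I_j$.

\noindent\textbf{R4:} A closed gate or a preemption overhead freezes the credit.

\noindent\textbf{R5:} When queue $j$ is empty, a positive credit is reset to zero, and a negative credit rises with slope $I_j$ and stops at zero.

The system starts idle, with zero credits. The credits are piecewise linear, and their only jumps are the resets.

We call a \emph{pause} a period of CDT transmission, of preemption overhead, or of closed AVB gates (guard bands included). Two conventions are used implicitly in the proof in \cite{msl}, and we state them here.
\begin{enumerate}
\item Pauses are common to all classes. During a pause, no credit increases and no AVB or BE packet starts. Outside pauses, all AVB gates are open.\footnote{Some such convention is necessary. Let class 1 and BE be permanently backlogged, and close only the gate of class 1, briefly, each time the line becomes free. Then BE always transmits and $V_1$ grows without bound. The variant in which credits keep growing during guard bands is a different model, with a different bound \cite[Theorem~3(i)]{zhao}; it is treated neither in \cite{msl} nor here.}
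\item Only a pause can interrupt an AVB or BE packet, and the packet resumes when the pause ends.
\end{enumerate}
The positions and lengths of the pauses are arbitrary, so CDT may be preemptive or not.

The proof in \cite{msl} starts from the last zero of $V_i$ and cuts the time that follows into a blocking interval and alternating intervals of waiting and transmission. It also relies on the sum bound of \cite[Theorem~7]{daigmorte},
\begin{equation}\label{eq:sum}
\sum_{j\le i}V_j(t)\le\frac{\bar L_i}{c}\sum_{j\le i}I_j .
\end{equation}
The proof in \cite{zhao} avoids \eqref{eq:sum} by starting from the last instant at which $V_1,\dots,V_i$ are all nonpositive. It divides the elapsed time according to the activity of the line, bounds the variations of $V_i$ and of $\sum_{j<i}V_j$, solves the second inequality for the elapsed time, and substitutes into the first. Both proofs also quote a known lower bound on the credits. The proof below uses only the model, and it includes the short argument for that lower bound.

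For ports without CDT, there is also the eligible-interval analysis of Cao et al.\ \cite{cao}. As we recall it, it uses the least attainable total credit of the higher classes, a finer quantity than the sum of their individual minima that appears in \cite{msl} and below.

\section{Upper Bound on the Credit of an Arbitrary AVB Class}
\label{sec:bound}

\begin{theorem}[Credit bounds of \cite{msl}]\label{thm:bound}
In the model of Section~\ref{sec:sm}, for every AVB class $i$ and every $t\ge0$,
\begin{equation}\label{eq:bound}
V_i(t)\le V_i^{\max}:=\frac{I_i\big(c\bar L_i-\sum_{j<i}S_jL_j\big)}{c\big(c-\sum_{j<i}I_j\big)} .
\end{equation}
\end{theorem}

\begin{proof}
Call a packet \emph{low} if its priority is below that of class $i$. Let $W=\sum_{j\le i}w_jV_j$, with $w_j=1$ for $j<i$ and $w_i=(c-\sum_{j<i}I_j)/I_i$. Since $\sum_{j\le i}I_j<c$, the weights satisfy
\begin{equation}\label{eq:weights}
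w_1,\dots,w_i\ge1,\qquad \sum_{j\le i}w_jI_j=c .
\end{equation}
We claim that $W\le\bar L_i$ at all times.

Each $V_j$ has slope at most $I_j$, so $W$ has slope at most $c$. While a class $k\le i$ transmits, $V_k$ has slope $I_k-c$, so $W$ has slope at most $c-w_kc\le0$. Pauses and resets do not raise $W$ either. Hence $W$ can increase only outside pauses, while the line is idle or carries a low packet.

A class with positive credit is backlogged (R5), hence eligible outside pauses. By R1, therefore, $W\le0$ whenever the line is idle outside a pause and whenever a low packet starts. That packet lasts at most $\bar L_i/c$, pauses excluded, so $W\le\bar L_i$ up to its end. Thus $W$, which starts at $0$, never rises above $\bar L_i$.

Finally, $V_j\ge S_jL_j/c$ for every $j$: apart from resets to zero, $V_j$ falls only during a packet of class $j$, which starts with $V_j\ge0$ (R1) and costs at most $-S_jL_j/c$ (R2). So
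\[
w_iV_i=W-\sum_{j<i}V_j\le\bar L_i-\sum_{j<i}\frac{S_jL_j}{c},
\]
and dividing by $w_i$ gives \eqref{eq:bound}.
\end{proof}

The same argument explains how \eqref{eq:bound} relates to the H-bounds of \cite{daigmorte}, which are
\[
V_i^{\max,\mathrm H}=\frac{\bar L_i}{c}\sum_{j\le i}I_j-\sum_{j<i}\frac{S_jL_j}{c}.
\]
The strict inequality in part 3) below is due to \cite[Proposition~2]{msl}, where it is obtained by computing the difference of the two bounds.

\begin{proposition}\label{prop:weights}
In the model of Section~\ref{sec:sm}, fix a class $i$.
\begin{enumerate}
\item For any weights satisfying \eqref{eq:weights} and all $t\ge 0$, we have $\sum_{j\le i}w_jV_j(t)\le\bar L_i$ and
\begin{equation}\label{eq:family}
V_i(t)\le\frac{1}{w_i}\Big(\bar L_i+\sum_{j<i}w_j\frac{|S_j|L_j}{c}\Big).
\end{equation}
\item Equal weights give \eqref{eq:sum} and the H-bound.
\item The weights in the proof of Theorem~\ref{thm:bound} are the unique minimizer of the right-hand side of \eqref{eq:family} subject to \eqref{eq:weights}. In particular, $V_i^{\max}<V_i^{\max,\mathrm H}$ for $i\ge2$.
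\end{enumerate}
\end{proposition}

\begin{proof}
For 1), the proof that $W\le\bar L_i$ used no property of the weights other than \eqref{eq:weights}, and $V_j\ge S_jL_j/c$ then gives \eqref{eq:family}. For 2), substitute $w_j=c/\sum_{k\le i}I_k$ for all $j\le i$. For 3), if some $w_j$ with $j<i$ exceeds $1$, lower it to $1$ and raise $w_i$ so as to preserve \eqref{eq:weights}. This strictly reduces the right-hand side of \eqref{eq:family}. The equal weights exceed $1$, so they are not optimal when $i\ge2$.
\end{proof}

\section{Numerical Illustration}
\label{sec:eval}

We take the example of \cite{msl}: $c=100$~Mbps, idle slopes of $50$, $15$ and $10$~Mbps, maximum AVB packet lengths of $1.6$, $12$ and $4$~Kb, and BE packets of at most $8$~Kb. The lower bounds needed are $V_1\ge-0.8$~Kb and $V_2\ge-10.2$~Kb. Table~\ref{table:num} lists the invariant $W\le\bar L_i$ for each class. The credit bound is read directly from it; for instance, $V_3\le(8+0.8+10.2)/3.5\approx5.43$~Kb. The values agree with those reported in \cite{msl}.

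\begin{table}[h]
\centering
\caption{Invariants and credit upper bounds, in Kb.}
\label{table:num}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$i$ & Invariant & $V_i^{\max}$ & $V_i^{\max,\mathrm H}$\\ \hline
$1$ & $2V_1\le12$ & $6$ & $6$\\ \hline
$2$ & $V_1+\frac{10}{3}V_2\le8$ & $2.64$ & $6$\\ \hline
$3$ & $V_1+V_2+\frac{7}{2}V_3\le8$ & $5.43$ & $17$\\ \hline
\end{tabular}
\end{table}

\end{document}
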